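# Generic Well-Posedness of the Infimal Convolution and Minimal Time Problems with Nonconvex Dynamics

Claude

*Autonomous unpublished manuscript*

We study the attainment of infimal convolutions $f\Box g$, where $f$ is proper, lower semicontinuous and bounded below, and the kernel $g$ is coercive and Lipschitz on bounded sets but need not be convex. In a superreflexive space, $f\Box(g+N)$ is generically well-posed for all $f$ and all equivalent uniformly convex norms $N$ if and only if $g$ satisfies a segment condition along weakly convergent sequences. A version with more general perturbations holds in every reflexive space. In Hilbert spaces and in $\ell_p$, $1<p<\infty$, dense attainment for all $f$ forces the unperturbed kernel to be weakly lower semicontinuous. In the same spaces, a closed bounded star-shaped velocity set with Lipschitz Minkowski functional is weakly closed if and only if the minimal time to each weakly compact target is attained on a dense set. For nonconvex kernels, the Kadec–Klee property is neither necessary nor sufficient for generic well-posedness.

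*Keywords:* Infimal convolution, generic well-posedness, minimal time function, Kadec–Klee property, weak lower semicontinuity.

*2020 Mathematics Subject Classification:* 49J52, 49K40, 49J45, 41A65, 46B20.

## 1. Introduction

Lau [17] proved that, in a reflexive Banach space with a Kadec–Klee norm, the distance to a nonempty closed set is attained on a dense $G_\delta$ set. Konyagin [16] showed that both assumptions are necessary. Fabian and Revalski [13] obtained the corresponding characterization for the infimal convolution

$$(f\Box g)(x):=\inf_{z\in X}\{f(z)+g(x-z)\}$$

with $g=\|\cdot\|^2$, whose differentiability was then studied by Cibulka and Fabian [7]. Minkowski functionals of convex bodies are treated in [9, 10, 15, 18]. We refer to [2, 3, 8] for further results.

Hantoute and Zakaryan [14] considered general, possibly nonconvex, kernels $g$. In particular, they studied the minimal time function

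$$T^F_\Omega(x):=\inf\{t>0:\Omega\cap(x+tF)\neq\emptyset\}$$

for nonconvex velocity sets $F$ with Lipschitz Minkowski functional. Most of their results concern points where the infimum is attained or well-posed. This raises the question of which nonconvex kernels and velocity sets have many such points. Under differentiability assumptions, sufficient conditions go back to Ekeland and Lebourg [12]. We know of no nonconvex counterpart of Konyagin's converse.

In this paper we prove two such converses, for coercive kernels that are Lipschitz on bounded sets. The first one involves the *segment condition*

$$\limsup_{n\to\infty}\big[g\big((1-\lambda)u+\lambda u_n\big)-g(u_n)\big]\le0\quad\text{whenever } u_n\rightharpoonup u,\ \lambda\in[0,1].$$

In a reflexive space, a strict form of this condition implies generic well-posedness. The segment condition itself describes exactly the kernels whose sum with each kernel of the strict class is generically well-posed. In a superreflexive space it is enough to test sums with uniformly convex norms, and to take for $f$ indicators of closed bounded sets.

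The second converse involves no perturbation of the kernel. In a Hilbert space, or in $\ell_p(\Gamma)$ with $1<p<\infty$, dense attainment for every weakly lower semicontinuous $f$ forces $g$ to be weakly lower semicontinuous. For such data, therefore, asking for existence on a dense set admits no more kernels than the direct method does. Dense attainment for all $f$ also forces a version of the segment condition with arcs in place of segments.

Both converses apply to minimal time problems with a closed bounded star-shaped set $F$ whose Minkowski functional is Lipschitz. For instance, if such a set $F$ in a Hilbert space is not weakly closed, there is a weakly compact target for which the minimal time is attained at no point of some open ball.

We do not obtain a necessary and sufficient condition for the generic well-posedness of a single unperturbed kernel. Example 3.9 shows that such a condition, unlike the Kadec–Klee property, would have to be sensitive to compact quadratic perturbations.

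Section 2 contains the definitions and some elementary facts. The main results, Theorems 3.2 and 3.6, are proved in Section 3. Minimal time functions are treated in Section 4, and location problems in Section 5.

## 2. Notations and preliminary results

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and $B(x,r):=x+r\mathbb B$. We write $\rightharpoonup$ for weak convergence, $d(\cdot,C)$ for the distance to a set $C$, and $\delta_C$ for its indicator function. The Fréchet and Clarke subdifferentials are denoted by $\partial_F$ and $\partial_C$.

Let $\mathcal F$ be the class of proper, lower semicontinuous (lsc), bounded-below functions $f\colon X\to\mathbb R\cup\{+\infty\}$. A *kernel* is a function $g\colon X\to\mathbb R$ that is Lipschitz on bounded sets and satisfies $g(v)\to+\infty$ as $\|v\|\to\infty$. For $\varepsilon\ge0$ we put

$$\Pi_\varepsilon(x):=\{z\in X: f(z)+g(x-z)\le(f\Box g)(x)+\varepsilon\},\qquad \Pi(x):=\Pi_0(x).$$

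As in [14], $f\Box g$ is *attained* at $x$ if $\Pi(x)\ne\emptyset$. It is *well-posed* at $x$ if each minimizing sequence for $(f\Box g)(x)$ has a convergent subsequence.

**Definition 2.1.** A kernel $g$ has

- *property* (W) if, for every $f\in\mathcal F$, the function $f\Box g$ is well-posed on a dense $G_\delta$ set;
- *property* (A) if, for every $f\in\mathcal F$, the function $f\Box g$ is attained on a dense set.

Clearly (W) implies (A). If $U$ is bounded, then so is $\bigcup_{x\in U}\Pi_1(x)$, by coercivity. Hence there is $L$ such that $f\Box g$ is $L$-Lipschitz on $U$ and

$$\Pi_\varepsilon(x')\subset\Pi_{\varepsilon+2L\|x-x'\|}(x)\qquad(x,x'\in U,\ 0\le\varepsilon\le1).\tag{1}$$

**Lemma 2.2.** *Let $g$ be a kernel and $f\in\mathcal F$. The set where $f\Box g$ is well-posed is a $G_\delta$ set. If it is not dense, there are $\delta>0$ and an open ball at each point of which some minimizing sequence has mutual distances at least $2\delta$.*

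**Proof.** Let $O_j$ be the set of those $x$ for which some $\Pi_\varepsilon(x)$, $\varepsilon>0$, is covered by finitely many balls of radius $1/j$. It is open by (1). At a point of $\bigcap_jO_j$, every minimizing sequence is totally bounded. At a point outside $O_j$, one can choose inductively a minimizing sequence with mutual distances greater than $1/j$. Thus the set in question is $\bigcap_jO_j$, and Baire's theorem gives the last assertion. $\square$

The following obstruction uses the device behind Konyagin's theorem (see [2, 16]).

**Lemma 2.3.** *Let $g$ be a kernel, $\tau>0$, and $(v_n)$ a bounded sequence with mutual distances at least $\tau$. If $g(v_n)-\inf_{B(v_n,\tau)}g\to0$, then $g$ fails* (A).

**Proof.** Put $f:=\frac1n-\inf_{B(v_n,\tau)}g$ on $B(-v_n,\tau/3)$, and $f:=+\infty$ outside these balls. Then $f\in\mathcal F$. For $\|x\|\le\tau/3$, the function $z\mapsto f(z)+g(x-z)$ is positive everywhere and tends to $0$ along $z=x-v_n$. $\square$

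**Definition 2.4.** Let $g\colon X\to\mathbb R$ be Lipschitz on bounded sets, and consider the inequality

$$\limsup_{n\to\infty}\,[g(u+\lambda w_n)-g(u+w_n)]\le-c(1-\lambda)\quad\text{for all }\lambda\in[0,1].\tag{2}$$

(i) The function $g$ satisfies the *segment condition*, written $g\in\mathcal R$, if (2) holds with $c=0$ whenever $u\in X$ and $w_n\rightharpoonup0$.

(ii) It satisfies the *strict segment condition*, written $g\in\mathcal R_+$, if (2) holds along a subsequence and with some $c>0$ whenever $u\in X$, $w_n\rightharpoonup0$ and $\inf_n\|w_n\|>0$.

We say that $g$ has the *Kadec–Klee property* if $u_n\rightharpoonup u$ and $g(u_n)\to g(u)$ imply $u_n\to u$.

**Proposition 2.5.** *The following assertions hold for functions that are Lipschitz on bounded sets.*

(i) *We have $\mathcal R_+\subset\mathcal R$ and $\mathcal R+\mathcal R_+\subset\mathcal R_+$. Both classes are stable under finite sums, maxima and minima.*

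(ii) *Convex functions and weakly sequentially continuous functions belong to $\mathcal R$. A convex function belongs to $\mathcal R_+$ if and only if it has the Kadec–Klee property.*

(iii) *Suppose that $\partial_Cg$ is of Browder's class $(S)_+$* [6]*, that is, $u_n\rightharpoonup u$, $a_n\in\partial_Cg(u_n)$ and $\limsup\langle a_n,u_n-u\rangle\le0$ imply $u_n\to u$. Then $g\in\mathcal R_+$.*

**Proof.** Assertion (i) follows by passing to subsequences. Note that the increment of a finite maximum or minimum is at most the largest of the individual increments.

For (ii), a convex $g$ is weakly lsc and satisfies

$$g(u+\lambda w)-g(u+w)\le-(1-\lambda)\big(g(u+w)-g(u)\big).$$

So $g\in\mathcal R$, and $g\in\mathcal R_+$ if it has the Kadec–Klee property. The converse follows by taking $\lambda=0$ in (2). The weakly continuous case is immediate.

For (iii), let $w_n\rightharpoonup0$ with $\inf\|w_n\|>0$, and let $0<\lambda<1$. By $(S)_+$, the numbers $\langle a,w_n\rangle$ with $a\in\partial_Cg(u+tw_n)$ and $t\in[\lambda,1]$ exceed some $c_\lambda>0$ for all large $n$. Lebourg's mean value theorem gives (2) with $c=c_{1/2}/2$ for $\lambda>0$. The case $\lambda=0$ follows from the Lipschitz property. $\square$

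We shall use three classical facts.

(F1) A locally Lipschitz function on a reflexive space is Fréchet subdifferentiable on a dense set [4].

(F2) A reflexive space has an equivalent Kadec–Klee norm. A superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth. Such a norm is Kadec–Klee, and its square is uniformly Fréchet differentiable on bounded sets [11].

(F3) A weakly null sequence that is bounded away from $0$ has a basic subsequence $(w_n)$ [1]. In particular, $\|\sum t_nw_n\|\ge c_0\max|t_n|$ for some $c_0>0$ and all finite sums.

## 3. Attainment and well-posedness of the infimal convolution

We begin with the sufficient condition. The proof follows the subdifferential approach of [2, 12].

**Theorem 3.1.** *Let $X$ be reflexive, $g\in\mathcal R_+$ a kernel, and $f\in\mathcal F$. Then $T:=f\Box g$ is well-posed at every $x$ with $\partial_FT(x)\neq\emptyset$. In particular, $g$ has property* (W)*. If, for such an $x$, the kernel is strictly Fréchet differentiable at each point of $x-\Pi(x)$, then $T$ is strictly Fréchet differentiable at $x$.*

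**Proof.** Take $a\in\partial_FT(x)$, and suppose that a minimizing sequence $(z_n)$ has no convergent subsequence. We may assume that $x-z_n=u+w_n$, where $w_n\rightharpoonup0$ and (2) holds with $c>0$. For $s\in(0,1)$ we have

$$T(x-sw_n)\le f(z_n)+g(u+(1-s)w_n),$$

so $\limsup_n[T(x-sw_n)-T(x)]\le-cs$. On the other hand, $(w_n)$ is bounded and $\langle a,w_n\rangle\to0$. The definition of $\partial_FT(x)$ therefore shows that this upper limit is at least $-cs/2$ for small $s$, a contradiction. Property (W) follows from (F1) and Lemma 2.2.

For the last assertion, note that $a\in\partial_Fg(x-z)$ for all $z\in\Pi(x)$, so $g'(x-z)=a$. Let $x_n\ne x_n'$ both tend to $x$, and choose $z_n\in\Pi_{\varepsilon_n}(x_n)$ with $\varepsilon_n=\|x_n-x_n'\|^2$. By (1), the sequence $(z_n)$ is minimizing for $T(x)$. Along any subsequence on which it converges, its limit lies in $\Pi(x)$, and

$$T(x_n')-T(x_n)\le g(x_n'-z_n)-g(x_n-z_n)+\varepsilon_n=\langle a,x_n'-x_n\rangle+o(\|x_n'-x_n\|).$$

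By well-posedness, this estimate holds along the whole sequence. Exchanging $x_n$ and $x_n'$ completes the proof. $\square$

**The case of perturbed kernels.**

**Theorem 3.2.** *Let $g$ be a kernel on a reflexive space $X$. The following assertions are equivalent:*

(i) *$g$ satisfies the segment condition;*

(ii) *$g+\psi$ has property* (W) *for every kernel $\psi\in\mathcal R_+$;*

(iii) *$g+\psi$ has property* (A) *for every kernel $\psi\in\mathcal R_+$.*

*If $X$ is superreflexive, they are also equivalent to:*

(iv) *for every equivalent uniformly convex norm $N$ and every nonempty closed bounded set $\Omega$, the function $\delta_\Omega\Box(g+N)$ is attained on a dense set.*

**Proof.** Proposition 2.5 and Theorem 3.1 give (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). We assume that (i) fails, and we equip $X$ with a norm as in (F2).

*Step 1. A family of auxiliary problems.* The segment condition fails for some $u$, $(w_n)$ and $\lambda<1$. This failure persists under small changes of $u$ and $\lambda$, and under the addition of a small multiple of the norm. Hence there are $\varepsilon,\eta>0$, $u\neq0$, $\lambda\in(0,1)$ and $w_n\rightharpoonup0$ such that $g_1:=g+\varepsilon\|\cdot\|$ satisfies

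$$g_1(u+\lambda w_n)\ge g_1(u+w_n)+4\eta\quad\text{for all }n.\tag{3}$$

In particular $\inf\|w_n\|>0$, and we may assume that (F3) holds with a constant $c_0$. Put $b:=\sup\|w_n\|$, let $L$ be a Lipschitz constant of $g_1$ on $B(u,b+2)$, and put $\sigma:=\eta/(Lb)$. Fix $\tau$ and $K$ with

$$0<\tau<\min\{1,\|u\|,\eta/L,c_0\sigma/3\},\qquad K\tau^2=\sup_ng_1(u+w_n)+2\eta-\inf g_1.$$

For $t\in[0,1]$ and $h\in X$, define

$$J_n(t,h):=g_1(u+tw_n+h)+\eta t+K\|h\|^2,\qquad \mu_n:=\inf_{t\in[\lambda,1],\,h\in X}J_n(t,h).$$

Since $\mu_n\le g_1(u+w_n)+\eta$, the choice of $K$ gives, for all $m$ and $n$,

$$J_m(t,h)\le\mu_n+\eta\ \Longrightarrow\ \|h\|\le\tau.\tag{4}$$

Choose $t_n\in[\lambda,1]$ and $h_n\in X$ with $J_n(t_n,h_n)\le\mu_n+\eta/n$, and put $v_n:=u+t_nw_n+h_n$. Then $\|h_n\|\le\tau$, and

$$g_1(u+w_n)+2\eta\ge g_1(v_n)\ge g_1(u+\lambda w_n)-Lb(t_n-\lambda)-L\tau.$$

Together with (3), this yields

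$$t_n\ge\lambda+\sigma.\tag{5}$$

*Step 2. Assertion* (iii) *fails.* Define

$$\psi_0(x):=\inf_{m\in\mathbb N,\ t\in[0,1]}\{\eta t+K\|x-u-tw_m\|^2\}.$$

This function is nonnegative and Lipschitz on bounded sets. We check that $\psi_0\in\mathcal R$. Let $y_j\rightharpoonup0$ and $\theta\in[0,1]$, and let $(m_j,s_j)$ be $1/j$-optimal for $\psi_0(x+y_j)$. Passing to a subsequence, we may assume that either $m_j\to\infty$, or $m_j=m$ and $s_j\to s$. Test $\psi_0(x+\theta y_j)$ with $(m_j,\theta s_j)$ in the first case, and with $(m,s)$ in the second. The segment condition for $\|\cdot\|^2$, applied to $(y_j-s_jw_{m_j})$ or to $(y_j)$ respectively, gives

$$\psi_0(x+\theta y_j)\le\psi_0(x+y_j)+o(1).$$

Thus $\psi:=\psi_0+\varepsilon\|\cdot\|$ is a kernel in $\mathcal R_+$, and

$$(g+\psi)(x)=\inf_{m,t}J_m(t,x-u-tw_m).$$

Let $x\in B(v_n,\tau)$, and suppose that a term of this infimum is smaller than $\mu_n$. By (4), we get $\|t_nw_n-tw_m\|\le3\tau<c_0\sigma$. By (5), this forces $m=n$ and $t>\lambda$, contrary to the definition of $\mu_n$. So $g+\psi\ge\mu_n$ on $B(v_n,\tau)$, whereas $(g+\psi)(v_n)\le\mu_n+\eta/n$. Moreover, $\|v_n-v_m\|\ge c_0\sigma-2\tau>\tau$ for $m\ne n$. By Lemma 2.3, $g+\psi$ fails (A).

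In the remaining steps $X$ is superreflexive, and we show that (iv) fails.

*Step 3. Approximate subgradients.* Let $q:=K\|\cdot\|^2$ and $a_n:=-q'(h_n)$. By (F2), there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$q(h_n+k)-q(h_n)\le-\langle a_n,k\rangle+\omega(\|k\|)\|k\|$$

for all $n$ and $k$. Comparing $J_n(t_n,h_n)$ with $J_n(t_n,h_n+k)$, we obtain

$$g_1(v_n+k)\ge g_1(v_n)+\langle a_n,k\rangle-\omega(\|k\|)\|k\|-\eta/n.\tag{6}$$

By (5), we may also compare it with $J_n(t_n-s,h_n+sw_n)$ for $0<s\le\sigma$. This gives

$$\langle a_n,w_n\rangle\le-\eta+b\,\omega(sb)+\frac{\eta}{ns},$$

and so $\limsup\langle a_n,w_n\rangle\le-\eta$.

We may assume that $h_n\rightharpoonup h$ and $a_n\rightharpoonup a_\infty$. Then $v_n\rightharpoonup v:=u+h$, and $v\neq0$ because $\tau<\|u\|$. The monotonicity of $q'$ gives $\limsup\langle a_n,h_n-h\rangle\le0$. Therefore

$$\limsup_{n\to\infty}\langle a_n,v_n-v\rangle\le-\lambda\eta.$$

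Now write

$$\langle a_m-a_n,v_n\rangle=\langle a_m-a_n,v\rangle+\langle a_\infty,v_n-v\rangle+\langle a_m-a_\infty,v_n-v\rangle-\langle a_n,v_n-v\rangle.$$

The first two terms tend to $0$ as $m,n\to\infty$. The third tends to $0$ when either index tends to infinity and the other is fixed. An inductive choice of a subsequence thus gives

$$\langle a_m-a_n,v_n\rangle\ge\gamma:=\lambda\eta/2\quad\text{for all }m\ne n.\tag{7}$$

*Step 4. The norm.* Put

$$\Lambda:=\sup\|a_n\|,\quad V:=\sup\|v_n\|,\quad \kappa:=\frac{\gamma}{2(V+1)},\quad r_0:=\min\Big\{1,\frac{\|v\|}4,\frac\gamma{4\Lambda}\Big\},\quad e:=\frac v{\|v\|}.$$

Adding (7) to the same inequality with $m$ and $n$ exchanged, we get $\|v_n-v_m\|\ge\gamma/\Lambda\ge4r_0$. Choose $a\in X^*$ with

$$\langle a,e\rangle=\|a\|\ge\max\{4\Lambda(V+1)/\|v\|,\ \Lambda+\kappa+L+1\}.$$

After discarding finitely many terms, $\langle a,v_n\rangle\ge\|a\|\|v\|/2$ for all $n$. Consider the continuous seminorm

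$$N_0(x):=\sup_m\big\{|\langle a-a_m,x\rangle|+\kappa\,d(x,\mathbb Rv_m)\big\}.$$

The equivalent norm $N:=N_0+\varepsilon\|\cdot\|$ is uniformly convex. Indeed, if $N(x_j)=N(y_j)=1$ and $N(x_j+y_j)\to2$, then $\|x_j\|+\|y_j\|-\|x_j+y_j\|\to0$. Hence $x_j/\|x_j\|-y_j/\|y_j\|\to0$, and normalizing with respect to $N$ gives $x_j-y_j\to0$.

Let $x\in B(v_n,r_0)$. Then $\langle a,x\rangle\ge\|a\|\|v\|/4$, so $\langle a-a_m,x\rangle\ge0$ for all $m$. For $m\neq n$, inequality (7) gives $\langle a_m-a_n,x\rangle\ge\gamma/2\ge\kappa\|x\|$. Consequently

$$N_0(x)=\langle a-a_n,x\rangle+\kappa\,d(x,\mathbb Rv_n)\quad\text{on }B(v_n,r_0).\tag{8}$$

Put $G:=g+N=g_1+N_0$. By (8) and the choice of $a$, the function $G$ increases at rate at least $1$ in the direction $e$ on each ball $B(v_n,r_0)$.

Let $Y:=\ker a$. For $k\in Y$ and $t\in\mathbb R$ we have $\|k-tv_n\|\ge|t|\|v\|/2$. It follows that $d(k,\mathbb Rv_n)\ge c_1\|k\|$, where $c_1:=(1+2V/\|v\|)^{-1}$. Fix $r\in(0,r_0/4]$ with $\omega(3r)\le\kappa c_1/2$. By (6) and (8),

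$$G(v_n+k)\ge G(v_n)+\tfrac12\kappa c_1\|k\|-\eta/n\qquad(k\in Y,\ \|k\|\le3r).\tag{9}$$

*Step 5. The target.* For $|t|\le r$, put

$$\phi_n(t):=\inf\{G(v_n+te+k):k\in Y,\ \|k\|\le3r\}.$$

These functions are uniformly bounded and equi-Lipschitz, and they increase at rate at least $1$. By (9) and the Lipschitz property of $G$, there is $t_0\in(0,r]$ such that, for $|t|\le t_0$ and all large $n$, the infimum is unchanged when restricted to $\|k\|\le r$. We discard the remaining indices. By the Arzelà–Ascoli theorem, we may also assume that $|\phi_n-\phi|\le\varepsilon_n$ on $[-r,r]$ for some function $\phi$, where $0<\varepsilon_n\le t_0/4$ and $\varepsilon_n\to0$.

The sets

$$D_n:=v_n+2\varepsilon_ne+(Y\cap2r\mathbb B)\subset B(v_n,r_0)$$

are closed and uniformly separated, so $\Omega:=-\bigcup_nD_n$ is closed and bounded. The points $x=te+k$ with $|t|<t_0/2$, $k\in Y$ and $\|k\|<r$ form a neighborhood of $0$. For each such point,

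$$\inf_{y\in D_n}G(x+y)=\phi_n(t+2\varepsilon_n)\ge\phi(t)+\varepsilon_n,$$

and the left-hand side tends to $\phi(t)$. Thus $(\delta_\Omega\Box G)(x)=\phi(t)$, and this value is not attained. So (iv) fails. $\square$

**Remark 3.3.** Well-posedness is the natural conclusion for nonconvex kernels, since requiring strong unique minimizers under linear perturbations leads back to convexity (see [19]). Note also that well-posedness alone does not give the differentiability in Theorem 3.1, as $\delta_{\{-1,1\}}\Box|\cdot|^2$ shows at $0\in\mathbb R$. By the same example, assertions (iii) and (v) of [14, Theorem 3.3] need an additional hypothesis. They are not used here.

**The case of a single kernel.**

For the rest of this section, $1<p<\infty$ and $\Gamma$ is an arbitrary set. Every Hilbert space is of the form $\ell_2(\Gamma)$.

When $g$ is not weakly lsc, it is easy to prevent attainment at one point. To prevent it on an open set, we need a *weakly continuous* penalty that nevertheless localizes minimizers *in norm*. The next lemma provides one. The choice of the cut in its proof is the skipped-blocking device familiar from Banach space theory.

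**Lemma 3.4.** *Let $X=\ell_p(\Gamma)$ and $0<r\le R$. Let $\Phi\colon R\mathbb B\times[0,\infty)\to\mathbb R$ be $L$-Lipschitz in each variable and weakly lsc in the first, and assume that*

$$\Phi(v,s')-\Phi(v,s)\ge s'-s\quad\text{whenever }s'\ge s.\tag{10}$$

*Then there is a nonnegative $\alpha\in c_0(\Gamma)$ with the following property, where $Q(z):=\sum_{i\in\Gamma}\alpha_i|z_i|^p$. For every $x\in r\mathbb B$, the infimum*

$$\varphi(x):=\inf_{v\in R\mathbb B}\Phi(v,Q(x-v))\tag{11}$$

*is attained at a point $v$ with $\|x-v\|\le5r$ and $Q(x-v)\le5Lr$.*

**Proof.** Put $s_0:=2LR$, $K:=4s_0/r^p$ and $\varepsilon_m:=4^{-m}s_0/2$. Choose integers $0=j_0<j_1<\cdots$ with $LR(j_m-j_{m-1})^{-1/p}\le\varepsilon_m$.

We construct finite sets $\emptyset=\Gamma_0\subset\Gamma_1\subset\cdots\subset\Gamma$, with coordinate projections $P_j$, such that

$$\Phi(P_{j-1}v,s)\le\Phi(v,s)+\varepsilon_m+L\|(P_j-P_{j-1})v\|\tag{12}$$

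for $j_{m-1}<j\le j_m$, $v\in R\mathbb B$ and $s\in[0,s_0]$. By the Lipschitz property, it is enough to obtain (12) for those $v$ that vanish on $\Gamma_j\setminus\Gamma_{j-1}$. Suppose that $\Gamma_{j-1}$ is given and that no finite set $E\supset\Gamma_{j-1}$ can serve as $\Gamma_j$. We then get a net $(v_E,s_E)$ with

$$v_E-P_{j-1}v_E\to0\ \text{ weakly},\qquad \Phi(P_{j-1}v_E,s_E)>\Phi(v_E,s_E)+\varepsilon_m.$$

Along a subnet, $(P_{j-1}v_E,s_E)$ converges in norm. This contradicts the weak lower semicontinuity of $\Phi$.

Let $\Delta_m:=\Gamma_{j_m}\setminus\Gamma_{j_{m-1}}$. Put $\alpha:=K2^{-m}$ on $\Delta_m$, and $\alpha:=0$ outside $\Gamma_\infty:=\bigcup_j\Gamma_j$. Then $Q$ is weakly continuous on bounded sets, so the infimum (11) is attained at some $v$. Write $z:=x-v$ and $s:=Q(z)$. From $\Phi(v,0)+s\le\Phi(v,s)\le\Phi(x,0)$ we obtain

$$s\le L\|z\|\le s_0.\tag{13}$$

Put $\xi_m:=\sum_{i\in\Delta_m}|x_i|^p$ and $\zeta_m:=\sum_{i\in\Delta_m}|z_i|^p$. By (13), $\zeta_1\le2s_0/K=r^p/2$.

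Fix $m\ge1$. Since $\|v\|\le R$, there is $j$ with $j_{m-1}<j\le j_m$ and $L\|(P_j-P_{j-1})v\|\le\varepsilon_m$. Let $v^m:=P_{j-1}v$. By (12) and the minimality of $v$,

$$\Phi(v^m,s)\le\Phi(v,s)+2\varepsilon_m\le\Phi(v^m,Q(x-v^m))+2\varepsilon_m.\tag{14}$$

Hence $Q(z)\le Q(x-v^m)+2\varepsilon_m$, by (10). The vector $x-v^m$ coincides with $z$ on $\Gamma_{j-1}$ and with $x$ elsewhere. Cancelling the common terms, we find

$$K2^{-m-1}\zeta_{m+1}\le K\sum_{l\ge m}2^{-l}\xi_l+2\varepsilon_m,$$

that is,

$$\zeta_{m+1}\le\sum_{l\ge m}2^{m+1-l}\xi_l+2^{-m-1}r^p.$$

Let $P$ be the coordinate projection associated with $\Gamma_\infty$. Summing over $m$ and adding the estimate for $\zeta_1$, we get $\|Pz\|^p\le4\|Px\|^p+r^p$.

Finally, $v^m\to Pv$ in norm, so (14) gives $\Phi(Pv,s)\le\Phi(v,s)$. Since $Q(x-Pv)=s$, the point $Pv$ is also a minimizer, and

$$\|x-Pv\|^p=\|Pz\|^p+\|x-Px\|^p\le5r^p.$$

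The estimate for $Q$ follows from (13), applied to this minimizer. $\square$

Let $\bar g$ denote the largest weakly lsc minorant of a kernel $g$. Its value at $v$ is the lower limit of $g$ at $v$ in the weak topology. By coercivity, this lower limit is realized along a net in a bounded sublevel set. Translating such nets shows that $\bar g$ is Lipschitz on bounded sets.

**Proposition 3.5.** *Let $g$ be a kernel on $X=\ell_p(\Gamma)$, let $\bar g(u)<g(u)$, and let $W$ be a weak neighborhood of $u$. Suppose that $e\in X$ and $\beta\ge0$ satisfy*

$$\bar g(y+se)+\beta s\ge\bar g(y)+s\tag{15}$$

*for all $y$ close to $u$ in norm and all small $s\ge0$. Then there is a nonempty weakly compact set $D\subset W\times[0,\infty)$ such that*

$$\inf_{(y,t)\in D}\{g(x+y)+\beta t\}\tag{16}$$

*is attained for no $x$ in some neighborhood of $0$, and is at most $\bar g(u)$ for $x=0$.*

**Proof.** Choose a weakly open set $W_0\ni u$ and $R>0$ with $W_0+R\mathbb B\subset W$. We take $R$ so small that the following holds on $R\mathbb B\times[0,R]$: the point $u+v+se$ lies in $W_0\cap\{g>\bar g\}$, and the function

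$$\Phi(v,s):=\bar g(u+v+se)+\beta s$$

satisfies (10). For $s>R$, put $\Phi(v,s):=\Phi(v,R)+s-R$. Let $L$ be a Lipschitz constant of $\Phi$, and fix $r>0$ with $6r\le R$ and $10Lr\le R$.

Let $\alpha$, $Q$ and $\varphi$ be given by Lemma 3.4. Write $X=X_0\oplus X_1$, where $X_0$ consists of the vectors supported on the countable set $\{\alpha>0\}$, and $X_1$ of the vectors vanishing on that set. The function $\varphi$ depends only on the $X_0$-component, and $\varphi(0)\le\bar g(u)$. As an infimum of weakly continuous functions, it is weakly upper semicontinuous on $r\mathbb B$. Since $r\mathbb B$ is weakly compact, the function

$$H(y,t):=\min_{x\in r\mathbb B}\{\bar g(x+y)+\beta t-\varphi(x)\}$$

is weakly lsc.

Consider the weakly compact set

$$D_0:=\{(u-z+te,\,t):\|z\|\le5r,\ Q(z)\le t\le R\}.$$

For $(y,t)=(u-z+te,t)\in D_0$ and $x\in r\mathbb B$, we have

$$g(x+y)+\beta t>\bar g(x+y)+\beta t=\Phi(x-z,t)\ge\varphi(x)+t-Q(z).\tag{17}$$

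Let $(x_n)$ be a sequence in $X_0\cap\frac r2\mathbb B$ whose tails are all dense in that set. By Lemma 3.4, there are $z_n$ with

$$\|z_n\|\le5r,\qquad Q(z_n)\le R/2,\qquad \Phi(x_n-z_n,Q(z_n))=\varphi(x_n).$$

Put $t_n:=Q(z_n)+R/(2n)$ and $\bar y_n:=u-z_n+t_ne$. Then $(\bar y_n,t_n)\in D_0$. By (17) and the Lipschitz property of $\Phi$,

$$H(\bar y_n,t_n)>0,\qquad \bar g(x_n+\bar y_n)+\beta t_n<\varphi(x_n)+LR/n.$$

Consequently, every weak neighborhood of $\bar y_n$ contains a point $y_n\in W_0$ with

$$H(y_n,t_n)>0,\qquad g(x_n+y_n)+\beta t_n<\varphi(x_n)+LR/n.\tag{18}$$

Any such sequence $(y_n)$ is bounded, by coercivity. We choose it inductively, enumerating the support of each difference $y_m-\bar y_m$ as we go. We require $y_n-\bar y_n$ to have modulus at most $1/n$ at the first $n$ elements of each earlier support. Then $y_n-\bar y_n\to0$ coordinatewise, and hence weakly. Therefore the set

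$$D:=\big(D_0\cup\{(y_n,t_n):n\in\mathbb N\}\big)+\big((X_1\cap\tfrac r2\mathbb B)\times\{0\}\big)$$

is weakly compact. It is contained in $W\times[0,\infty)$.

Let $\|x\|\le r/2$. For $z\in X_1\cap\frac r2\mathbb B$ we have $x+z\in r\mathbb B$ and $\varphi(x+z)=\varphi(x)$. By (17) and the first inequality in (18), every term in (16) is strictly greater than $\varphi(x)$.

Now write $x=x'+x''$ with $x'\in X_0$ and $x''\in X_1$, and take a subsequence along which $x_n\to x'$. The points $(y_n-x'',t_n)$ belong to $D$. By (18), along this subsequence,

$$\limsup_n\,\{g(x'+y_n)+\beta t_n\}\le\limsup_n\varphi(x_n)\le\varphi(x')=\varphi(x).$$

So the infimum (16) equals $\varphi(x)$ and is not attained. $\square$

**Theorem 3.6.** *Let $X$ be isomorphic to $\ell_p(\Gamma)$, $1<p<\infty$, and let $g$ be a kernel on $X$. The following assertions are equivalent:*

(i) *$g$ is weakly lsc;*

(ii) *$f\Box g$ is attained everywhere, for every weakly lsc $f\in\mathcal F$;*

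(iii) *$f\Box g$ is attained on a dense set, for every weakly lsc $f\in\mathcal F$ with weakly compact domain.*

*In particular, every kernel on $X$ with property* (A) *is weakly lsc.*

**Proof.** The implication (i) ⇒ (ii) is the direct method, and (ii) ⇒ (iii) is trivial. If (i) fails, apply Proposition 3.5 with $e=0$ and $\beta=1$, and put

$$f_D(z):=\min\{t:(-z,t)\in D\},\qquad\min\emptyset:=+\infty.$$

The domain and the sublevel sets of $f_D$ are weakly compact, and $f_D\Box g$ is the infimum (16). So (iii) fails. $\square$

Proposition 3.5 also yields a curved version of the segment condition.

**Corollary 3.7.** *Let $X$ be as in Theorem 3.6, and let $g$ be a kernel with property* (A)*. Let $u_n\rightharpoonup u$, let $c>\sup_ng(u_n)$, and let $W$ be a weakly open neighborhood of $u$. Then, for all large $n$, a norm-continuous path in $W\cap\{g<c\}$ joins $u_n$ to $u$.*

**Proof.** By Theorem 3.6, $g(u)<c$. Let $O$ be the union of those components of the norm-open set $W\cap\{g<c\}$ that do not contain $u$. If the conclusion fails, we may assume that $u_n\in O$ for all $n$.

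Fix $\varepsilon>0$ with $\sup g(u_n)\le c-3\varepsilon$. Choose a weak neighborhood $W'$ of $u$ and $\delta>0$ such that $W'+2\delta\mathbb B\subset W$ and $g<c$ on $\{g\le c-\varepsilon\}+\delta\mathbb B$. Define the kernel

$$\tilde g:=\max\{g,\ c-M\,d(\cdot,X\setminus O)\},\qquad M:=(c-\inf g)/\delta.$$

If $v\in O\cap(W'+\delta\mathbb B)$ and $g(v)\le c-\varepsilon$, then $B(v,\delta)\subset O$, and so $\tilde g(v)=g(v)$. This applies to $v=u_n$ for large $n$. It also applies to every $v\in W'+\delta\mathbb B$ with $\tilde g(v)\le c-\varepsilon$.

Since $\tilde g(u)=c$, we can apply Proposition 3.5 to $\tilde g$ and $W'$, with $e=0$ and $\beta=1$. For the resulting set $D$, the infimum (16) at $x=0$ is at most $c-3\varepsilon$. Hence, for small $x$, the infimum does not change if $D$ is replaced by the norm-closed set

$$D':=\{(y,t)\in D:\tilde g(y)\le c-2\varepsilon\}.$$

For small $x$ we also have $\tilde g(x+y)=g(x+y)$ for all $(y,t)\in D'$. Thus $f_{D'}\in\mathcal F$, and $f_{D'}\Box g$ is attained nowhere near $0$. This contradicts (A). $\square$

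The next two examples show that the Kadec–Klee property is neither sufficient nor necessary for (W). In both, $X=\ell_2$ with unit vector basis $(e_n)$.

**Example 3.8.** Let $\chi\ge0$ be a smooth function with compact support in $(0,\infty)$, such that $s^2+\chi(s)$ has a local minimum at some $s_0>0$. The kernel $g(x):=\|x\|^2+\sum_i\chi(x_i)$ is the sum of $\|\cdot\|^2$ and a weakly lsc function. So it is weakly lsc and has the Kadec–Klee property. Nevertheless it fails (A), by Lemma 2.3 with $v_n=s_0e_n$.

**Example 3.9.** Put

$$C:=\{x:\|x\|_1\le1\},\qquad Sx:=(2^{-i}x_i)_{i\ge1},\qquad Q(x):=\tfrac12\langle Sx,x\rangle.$$

The convex kernel $g_0:=\frac12d(\cdot,C)^2$ fails (A), by Lemma 2.3 with $v_n=e_n$. The kernel $g:=g_0-Q$ does not have the Kadec–Klee property, since $g(e_n)\to g(0)$. We claim that $g$ has property (W).

Otherwise, take $T=f\Box g$, a ball $U$ and $\delta>0$ as in Lemma 2.2. Let $x\in U$ and $a\in\partial_FT(x)$. There is a minimizing sequence $(z_n)$ with $u_n:=x-z_n=u+w_n$, where $w_n\rightharpoonup0$ and $\|w_n\|\ge\delta$. Uniformly in $h$,

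$$T(x+h)-T(x)\le g(u_n+h)-g(u_n)+o(1).\tag{19}$$

As $\nabla g$ is Lipschitz, (19) implies $\nabla g(u_n)\to a$.

Let $c_n$ be the projection of $u_n$ onto $C$. Since $S$ is compact, $u_n-c_n=\nabla g(u_n)+Su_n$ converges in norm to some $\nu$, and $c_n\rightharpoonup c:=u-\nu$. Coordinatewise convergence gives

$$\|c\|_1+\|c_n-c\|_1\le1+o(1),\qquad\text{while}\qquad\liminf\|c_n-c\|_1\ge\delta.\tag{20}$$

In particular $\|c\|_1<1$. The identity $\langle u_n-c_n,c_n\rangle=\|u_n-c_n\|_\infty$ passes to the limit and gives $\langle\nu,c\rangle=\|\nu\|_\infty$. Hence $\nu=0$, $u=c$ and $a=-Su\in S(C)$. The mean value inequality for Fréchet subgradients [5, Section 3.4] now yields

$$|T(y)-T(y')|\le\|S(y-y')\|_\infty\qquad(y,y'\in U).\tag{21}$$

Let $h:=te_i$ and $s:=|t|/\delta\le1$. By (20), $d(u_n+h-sw_n,C)\to0$. We insert $h-sw_n$ into (19) and use (21) to obtain

$$T(x+h)-T(x)\le Q(u)-Q(u+h).$$

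Since $\limsup\|w_n\|\le2$, this is valid when $x$ lies in a smaller concentric ball $U'$ and $|t|$ is below a bound independent of $x$ and $i$. Adding the inequalities for $\pm h$ gives

$$T(x+te_i)+T(x-te_i)-2T(x)\le-2^{-i}t^2.$$

By (F1) and continuity, this holds for all $x\in U'$.

For some $t_1>0$ and every $m$, the ball $U'$ contains an $m$-dimensional cube in the directions $e_1,\dots,e_m$ with half-side $t_1/\sqrt m$. On this cube, $2^i\partial_iT$ decreases at rate at least $1$ in the $i$-th variable. So the mean value of $2^i|\partial_iT|$ is at least $t_1/(2\sqrt m)$. But (21) gives $\sum_{i\le m}2^i|\partial_iT|\le1$ almost everywhere on the cube. Hence $t_1\sqrt m\le2$ for all $m$, which is absurd. $\square$

## 4. Minimal time problems for nonconvex dynamics

We call a set $F\subset X$ *admissible* if it is closed and bounded, $0\in\operatorname{int}F$, $[0,1]F=F$, and its Minkowski functional

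$$\rho_F(v):=\inf\{t>0:v\in tF\}$$

is Lipschitz. Then $F=\{\rho_F\le1\}$, and $\rho_F\ge\alpha\|\cdot\|$ for some $\alpha>0$. Criteria for the Lipschitz property, with nonconvex examples, are given in [14, Section 4]. For a nonempty closed target $\Omega$,

$$T^F_\Omega(x)=\inf_{y\in\Omega}\rho_F(y-x)=\big(\delta_\Omega\Box\rho_F(-\,\cdot)\big)(x).$$

The classes $\mathcal R$ and $\mathcal R_+$ are invariant under the reflection $v\mapsto-v$.

Reflexivity cannot be avoided here. If the minimal time to every closed half-space is attained on a dense set, then every functional attains its supremum on $F$. By James's theorem, $\overline{\operatorname{co}}\,F$ is then weakly compact, so $X$ is reflexive.

In the opposite direction, Theorem 3.1 gives the following result.

**Corollary 4.1.** *Let $X$ be reflexive, let $F$ be admissible with $\rho_F\in\mathcal R_+$, and let $\Omega$ be nonempty and closed. Then $T_\Omega^F$ is well-posed on a dense $G_\delta$ set. If $\rho_F$ is of class $C^1$ on $X\setminus\{0\}$, then $T_\Omega^F$ is strictly Fréchet differentiable on a dense $G_\delta$ subset of $X\setminus\Omega$.*

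**Proof.** In view of Theorem 3.1 and (F1), it remains to note that the points of strict Fréchet differentiability form a $G_\delta$ set. This set is the intersection, over $j\in\mathbb N$, of the open sets of points near which $T_\Omega^F-a$ is $1/j$-Lipschitz for some $a\in X^*$. $\square$

For an equivalent norm $N$, the set $F_N:=\{\rho_F+N\le1\}$ is admissible, and its Minkowski functional is $\rho_F+N$.

**Theorem 4.2.** *Let $F$ be an admissible subset of a superreflexive space. The following assertions are equivalent:*

(i) *whenever $u_n\in F$ and $u_n\rightharpoonup u$, we have $d((1-\lambda)u+\lambda u_n,F)\to0$ for all $\lambda\in[0,1]$;*

(ii) *for every equivalent Kadec–Klee norm $N$ and every nonempty closed set $\Omega$, the function $T^{F_N}_\Omega$ is well-posed on a dense $G_\delta$ set;*

(iii) *for every equivalent uniformly convex norm $N$ and every nonempty closed bounded set $\Omega$, the function $T^{F_N}_\Omega$ is attained on a dense set.*

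**Proof.** By Theorem 3.2, it is enough to show that (i) is equivalent to $\rho_F\in\mathcal R$. If $L$ is a Lipschitz constant of $\rho_F$, then

$$\alpha\,d(v,F)\le\max\{\rho_F(v)-1,0\}\le L\,d(v,F).$$

So (i) says that $\limsup\rho_F(u+\lambda w_n)\le1$ whenever $w_n\rightharpoonup0$ and $\rho_F(u+w_n)\le1$. This clearly holds if $\rho_F\in\mathcal R$. For the converse, pass to a subsequence along which $\rho_F(u+w_n)\to c$, and apply (i) to $(u+w_n)/c'$ for each $c'>c$. $\square$

**Theorem 4.3.** *Let $X$ be isomorphic to $\ell_p(\Gamma)$, $1<p<\infty$, for instance a Hilbert space. For an admissible set $F\subset X$, the following assertions are equivalent:*

(i) *$F$ is weakly closed;*

(ii) *$T^F_\Omega$ is attained everywhere, for every nonempty weakly closed set $\Omega$;*

(iii) *$T^F_\Omega$ is attained on a dense set, for every nonempty weakly compact set $\Omega$.*

**Proof.** Write $\rho:=\rho_F$. By homogeneity, (i) means that $\rho$ is weakly lsc. So only (iii) ⇒ (i) needs proof.

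Suppose that $\bar\rho(u)<\rho(u)$. The function $\bar\rho$ is positively homogeneous and Lipschitz, say with constant $L$, and $\bar\rho\ge\alpha\|\cdot\|$. Hence $u\neq0$ and $\bar\rho(u)>0$. Put $\theta:=2/\bar\rho(u)$ and $e:=\theta u$. If $4L\|y-u\|\le\bar\rho(u)$ and $s\ge0$, then

$$\bar\rho(y+se)\ge(1+s\theta)\bar\rho(y)-s\theta L\|y-u\|\ge\bar\rho(y)+s.$$

Thus (15) holds with $\beta=0$. Let $\Omega$ be the projection onto $X$ of the set $D$ given by Proposition 3.5. Then $\Omega$ is weakly compact, and $T_\Omega^F(-x)=\inf_{y\in\Omega}\rho(x+y)$ is attained for no $x$ near $0$. $\square$

Differences of sublinear functions are among the Minkowski functionals considered in [14, Proposition 4.5]. For the following family, our necessary and sufficient conditions coincide.

**Corollary 4.4.** *Let $X$ be an infinite-dimensional Hilbert space, let $S$ be a linear operator on $X$ with $\|S\|<1$, and let $F:=\{v:\|v\|-\|Sv\|\le1\}$. Put*

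$$m(S):=\inf_{\|v\|=1}\|Sv\|,\qquad\|S\|_e:=\sup\{\limsup_n\|Sw_n\|:\|w_n\|=1,\ w_n\rightharpoonup0\}.$$

(i) *If $\|S\|_e^2\le m(S)$, then $T^F_\Omega$ is well-posed on a dense $G_\delta$ set for every nonempty closed set $\Omega$.*

(ii) *If $\|S\|_e^2>m(S)$, there is a nonempty weakly compact set $\Omega$ for which $T^F_\Omega$ is attained at no point of some open ball.*

**Proof.** Let $w_n\rightharpoonup0$ with $\|w_n\|\to b>0$ and $\|Sw_n\|\to\nu b$. Then $\nu\le\|S\|_e<1$, and $\rho_F(u+tw_n)$ converges to

$$\phi(t):=(\|u\|^2+b^2t^2)^{1/2}-(\|Su\|^2+\nu^2b^2t^2)^{1/2}.$$

If $\nu=0$, then $\phi'>0$ on $(0,1]$. If $\nu>0$, then for $t>0$ the derivative $\phi'(t)$ has the sign of

$$\|Su\|^2-\nu^4\|u\|^2+\nu^2(1-\nu^2)b^2t^2.$$

In case (i), it follows that $\phi'>0$ on $(0,1]$. Hence $\rho_F\in\mathcal R_+$, and Corollary 4.1 applies. In case (ii), we can choose $u$ and $(w_n)$ with $\|Su\|<\nu^2\|u\|$. Then $\phi(t)<\phi(0)$ for small $t>0$. So $\rho_F$ is not weakly lsc, and Theorem 4.3 applies. $\square$

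**Remark 4.5.** The proof of Lemma 3.4 uses the additivity of $\|\cdot\|^p$ on disjointly supported vectors. We do not know whether Theorems 3.6 and 4.3 hold in every reflexive space.

## 5. Applications to location problems

We end with the generalized Fermat–Torricelli problem of [14, Section 5], allowing nonconvex velocity sets. Let $F_1,\dots,F_m$ be admissible sets, let $\Omega_0,\dots,\Omega_m$ be nonempty closed sets, and put $T_i:=T^{F_i}_{\Omega_i}$. For a translation $x\in X$ of the feasible region, consider the problem

$$\min_{y\in x+\Omega_0}\ \sum_{i=1}^mT_i(y).\tag{22}$$

**Theorem 5.1.** *Let $X$ be reflexive. Assume that, for each $i\ge1$, we have $\rho_{F_i}\in\mathcal R$ and the target $\Omega_i$ is either compact, or bounded and convex. Assume also that $\rho_{F_1}\in\mathcal R_+$ and that $\Omega_1$ is compact. Then, for all $x$ in a dense $G_\delta$ set, problem* (22) *has a solution and each of its minimizing sequences has a convergent subsequence.*

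*Conversely, let $X$ be superreflexive, $m=2$, $\Omega_1=\Omega_2=\{0\}$ and $\rho_{F_2}\notin\mathcal R$. Then there are an equivalent uniformly convex norm with unit ball $F_1$, and a closed bounded set $\Omega_0$, such that* (22) *has no solution for any $x$ in some open ball.*

**Proof.** Each $T_i$ is a kernel. Let $w_n\rightharpoonup0$, and choose $y_n\in\Omega_i$ with $\rho_{F_i}(y_n-u-w_n)\le T_i(u+w_n)+1/n$.

If $\Omega_i$ is compact, we may assume that $y_n\to y\in\Omega_i$. Then

$$T_i(u+\lambda w_n)-T_i(u+w_n)\le\rho_{F_i}(y-u-\lambda w_n)-\rho_{F_i}(y-u-w_n)+o(1).$$

If $\Omega_i$ is bounded and convex, we may assume that $y_n\rightharpoonup y\in\Omega_i$. Testing with $y+\lambda(y_n-y)\in\Omega_i$ gives the same inequality, with $w_n-(y_n-y)$ in place of $w_n$ on the right-hand side.

Thus $T_i\in\mathcal R$ for all $i$, and $T_1\in\mathcal R_+$. By Proposition 2.5, $g:=\sum_iT_i$ is a kernel in $\mathcal R_+$. Problem (22) is the minimization defining $(\delta_{-\Omega_0}\Box g)(x)$, so the first assertion follows from Theorem 3.1. The second follows from the implication (iv) ⇒ (i) of Theorem 3.2, applied to the kernel $\rho_{F_2}(-\,\cdot)$. $\square$
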